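# Optimally Fast Combinations of Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Schoknecht and Merke gave conditions under which synchronous reinforcement learning with linear function approximation converges for all constant learning rates below a limit. With such a rate the number of updates grows linearly in a condition number $\kappa$. We show that, under the same conditions, the same update rule reaches the same limit in $O(\kappa^s\log(1/\varepsilon))$ updates if it follows an explicit sequence of positive scalar learning rates. Here $s=\pi/(2\pi-2\theta)<1$, and $\theta$ is the half-angle of a sector containing the eigenvalues. For TD(0) on complete episodes one may take $\theta=\arcsin\gamma$, whatever the features and the data. In the worst case, no deterministic method based on the TD(0) direction is faster by more than an absolute factor. We also give universal sequences that do not depend on $\kappa$, and an exact test for the rates such sequences can attain.

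## 1 Introduction

Whether a linear reinforcement learning (RL) algorithm converges on a fixed set of transitions is well understood. TD(0) [17] converges when states are sampled on-policy [18] and can diverge otherwise [3]. Schoknecht and Merke [15] treated a whole class of synchronous algorithms, with possibly dependent features. Their main theorem gives conditions for convergence at every constant learning rate below a limit $2/H$. Necessary and sufficient conditions were later obtained in [11] and [20]. The limit $2/H$, however, is set by the fast modes of the iteration. The slow modes then need a number of updates proportional to a condition number $\kappa$.

For real eigenvalues Young [21] reduced $\kappa$ to $\sqrt\kappa$ by varying the learning rate. The eigenvalues of TD(0) are in general complex. The classical remedies for complex spectra use momentum [10, 2], complex parameters [14] or general Krylov methods. Their best possible rate is described by potential theory, which also explains how a corner of the spectral region produces a fractional exponent [6, 13]. Recent work on min-max problems accelerates with negative, player-dependent step sizes [16] and with power-law step sizes [19]. For on-policy TD learning and its extrapolated variants, the bounds known to us grow at least linearly in the condition number of the features [4, 9]. The oracle lower bound in [9] captures the dependence on the discount factor.

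In this paper we show that positive scalar learning rates alone attain the optimal exponent. The update rule is unchanged and needs no extra memory. Our main theorem lowers the exponent of $\kappa$ in every case covered by [15], with a constant independent of the dimension and of the sector. For TD(0) we obtain matching upper and lower bounds, jointly in the discount factor and the conditioning of the features. The main step transfers a bound for Euler's sine product from the real axis to a sector.

## 2 A Framework for Synchronous Updates with Varying Learning Rates

Let $T=\{(x_i,x_i',r_i)\mid i=1,\dots,m\}$ be a set of transitions and $\gamma\in[0,1)$ the discount factor. Each state has a feature vector $\varphi(x)\in\mathbb R^F$, which is zero for terminal states. Let $\Phi$ and $\Phi'$ have the rows $\varphi(x_i)^T$ and $\varphi(x_i')^T$, and put $\Theta=\gamma\Phi'-\Phi$. As in [15], an algorithm is specified by a matrix $\Psi$ through $A=\Psi^T\Theta$ and $b=\Psi^Tr$. The choice $\Psi=\Phi$ gives TD(0). We study

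$$w^{n+1}=w^n+\alpha_n(Aw^n+b),\qquad \alpha_n>0. \tag{1}$$

All norms are Euclidean, and $[A]$ is the column space of $A$. Consider the assumptions

* **(A)** every nonzero eigenvalue of $A$ has negative real part;
* **(B)** $A$ maps $[A]$ onto itself, and $b\in[A]$.

They follow from conditions (a)–(c) of [15, Theorem 1], as the proof given there shows. They are also necessary for convergence from every $w^0$ at a constant positive rate [11, 20]. Under (B) the equation $Aw+b=0$ has exactly one solution $w^*$ in $w^0+[A]$. This is the limit in [15].

Under (A) there are numbers $H>0$, $\theta\in[0,\pi/2)$ and $\kappa\ge1$ such that all nonzero eigenvalues satisfy

$$\frac{|\lambda|^2}{|\operatorname{Re}\lambda|}\le H,\qquad |\arg(-\lambda)|\le\theta,\qquad |\operatorname{Re}\lambda|\ge \frac H\kappa. \tag{2}$$

If (B) also holds, we say that $(A,b)$ has *type* $(H,\theta,\kappa)$. The type is *strong* if (2) holds even for all $\lambda=v^*Av$, where $v$ is a unit vector in the complex span of $[A]$.

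Put

$$s=\frac{\pi}{2\pi-2\theta}\in\Big[\frac12,1\Big).$$

The *block of length* $\ell$ is the nondecreasing list of learning rates

$$\frac1H\max\Big\{1,\Big(\frac{(1-s)\ell}{2k}\Big)^{1/s}\Big\},\qquad k=\ell,\ell-1,\dots,1. \tag{3}$$

## 3 Convergence Results

Our main result is the following. All statements of this section are proved in the appendix.

**Theorem 1** *Let $(A,b)$ have type $(H,\theta,\kappa)$. Run (1) by repeating the block of length $\ell=\lceil12\kappa^s\rceil$. Then for every $w^0$ the iteration converges to $w^*$, and*

$$\limsup_{n\to\infty}\|w^n-w^*\|^{1/n}\le2^{-1/\ell}.$$

*If the type is strong, then for every $n$*

$$\|w^n-w^*\|\le(1+\sqrt2)\,2^{-\lfloor n/\ell\rfloor}\,\|w^0-w^*\|.$$

To compare with [15], take the smallest admissible $H$ and then the smallest $\kappa$. A constant rate must satisfy $\alpha<2/H$. The eigenvalue closest to the imaginary axis then has $|1+\alpha\lambda|>1-2/\kappa$. Thus even the best constant rate needs order $\kappa$ updates to halve the error in this mode, while Theorem 1 needs $\lceil12\kappa^s\rceil$. We have not optimised the constant 12, so the guaranteed gain concerns large $\kappa$.

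In general the type depends on eigenvalues that are not known. For TD(0), a sector can often be read off from the discount factor.

**Proposition 1** *Let the nonzero eigenvalues of $\Phi^T\Phi$ lie in $[\mu,L]$ with $\mu>0$. Suppose that $\gamma\|\Phi'v\|\le\tau\|\Phi v\|$ for all $v$, where $0\le\tau<1$. Then TD(0) has the strong type*

$$H=(1+\tau)L,\qquad\theta=\arcsin\tau,\qquad\kappa=\frac{(1+\tau)L}{(1-\tau)\mu}. \tag{4}$$

*If every nonterminal state occurs at most $c$ times as often among the $x_i'$ as among the $x_i$, and $\gamma\sqrt c<1$, then $\tau=\gamma\sqrt c$ is admissible for all features. In particular, $\tau=\gamma$ is admissible if $T$ consists of complete episodes or closed walks.*

For $\tau=0.5$, $0.9$ and $0.99$ the exponent $s$ is $0.6$, about $0.78$ and about $0.92$. These exponents cannot be improved.

**Theorem 2** *Let $0<\mu<L$, and define $\kappa$ and $s$ from (4) with $\tau=\gamma$. Consider any deterministic method that sees the data only through $n$ evaluations of the TD(0) direction $w\mapsto Aw+b$. There are a transition set consisting of closed walks and features with all eigenvalues of $\Phi^T\Phi$ in $[\mu,L]$, for which the output $\hat w$ satisfies*

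$$\|\hat w-w^*\|\ge\frac12\Big(\frac{\kappa^s-1}{\kappa^s+1}\Big)^{2n+2}\|w^*\|>0.$$

If $\kappa^s\ge2$, relative error $\varepsilon$ therefore requires $n\ge\frac15\kappa^s\log\frac1{2\varepsilon}-1$. Together with Theorem 1 for $w^0=0$, this shows that for small $\varepsilon$ the worst-case number of evaluations is, up to absolute constants,

$$\Big(\frac{L}{(1-\gamma)\mu}\Big)^{\pi/(2\pi-2\arcsin\gamma)}\log\frac1\varepsilon .$$

The lower bound covers momentum, extrapolation, adaptive learning rates and GMRES. It does not cover methods that also multiply by $A^T$ or $\Phi^T\Phi$, or that invert a matrix. Such methods can be faster.

The number $\mu$ is rarely available and may be arbitrarily small. The next result does not use it.

**Proposition 2** *Run (1) with the blocks of lengths $1,2,4,8,\dots$ in turn. If $(A,b)$ has strong type $(H,\theta,\kappa)$ for some $\kappa$, then $w^n\to w^*$, and for all $n\ge1$*

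$$\|Aw^n+b\|\le\frac{(1+\sqrt2)H}{\cos\theta}\Big(\frac{32}{n}\Big)^{2-2\theta/\pi}\|w^0-w^*\|.$$

*No method as in Theorem 2 achieves a larger exponent uniformly in $\kappa$.*

A constant learning rate gives only order $1/n$ here. With grid-based linear interpolation we have $\|\varphi(x)\|\le1$, so $L=m$ is admissible. Hence for TD(0) on complete episodes, one sequence depending only on $m$ and $\gamma$ serves all grids and all data.

One may also ask for geometric convergence without knowing $\kappa$. The attainable rates obey an exact integral test.

**Theorem 3** *Fix $H$ and $\theta$, and let $g:[1,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent.*

*(i) There are $c>0$ and one sequence of positive learning rates such that $\limsup_n\|w^n-w^*\|^{1/n}\le e^{-cg(\kappa)}$ for every $\kappa$, every $(A,b)$ of type $(H,\theta,\kappa)$ and every $w^0$.*

*(ii) $\displaystyle\int_1^\infty g(\kappa)\,\kappa^{s-1}\,d\kappa<\infty$.*

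Thus a single sequence achieves a halving time of order $\kappa^s\log^2\kappa$ for all large $\kappa$, and none achieves order $\kappa^s\log\kappa$.

So far the arithmetic has been exact. In the order (3), the large rates at the end of a block can amplify rounding errors severely. For Chebyshev rates the known remedy is to reorder them [8, 1], and this idea carries over.

**Proposition 3** *Let $A$ be invertible, let $(A,b)$ have strong type $(H,\theta,\kappa)$, and let $\ell=2^J\ge12\kappa^s$. Repeat the block of length $\ell$, reordered so that at position $i=0,\dots,\ell-1$ the number $k-1$ is the reversal of the $J$ binary digits of $i$. If an error of norm at most $\delta$ is added in each update, then*

$$\|w^n-w^*\|\le2^{CJ^2}\big(2^{-n/\ell}\|w^0-w^*\|+\delta\big)$$

*with an absolute constant $C$.*

## 4 An Example – Fourier Features on Rings

The following example shows that constant momentum cannot replace the varying learning rate. It is also the building block for Theorem 2.

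Let $t>0$ and let $\xi$ be a root of unity of order $e\ge3$. The *ring* $(t,\xi)$ has the states $j=0,\dots,e-1$, the transitions $j\to j+1 \bmod e$, and two features of its own,

$$\varphi(j)=\sqrt{2t/e}\,(\operatorname{Re}\xi^j,\operatorname{Im}\xi^j)^T .$$

Since $\sum_j\xi^{2j}=0$, we have $\Phi^T\Phi=tI$. For TD(0) we get $-A=t(I-\gamma R^T)$, where $R$ is the rotation by $\arg\xi$. Hence for every real polynomial $p$ and every $w\in\mathbb R^2$

$$\|p(-A)w\|=|p(t(1-\gamma\xi))|\,\|w\|. \tag{5}$$

Take $\gamma=\frac12$ and two rings with $\xi=e^{i\pi/3}$, one with $t=1$ and one with $t=\mu<1$. The eigenvalues of $-A$ are $\frac{\sqrt3}2te^{\pm i\pi/6}$. Thus $H=1$, $\theta=\pi/6$, $\kappa=4/(3\mu)$ and $s=3/5$.

Now use a constant rate $\alpha$ and add a momentum term $\beta(w^n-w^{n-1})$ with real $\beta$. Each eigenvalue $z$ of $-A$ gives two characteristic roots with $\zeta_1\zeta_2=\beta$ and $(1-\zeta_1)(1-\zeta_2)=\alpha z$. Convergence requires $|\zeta_1|,|\zeta_2|\le1$. The number $|\operatorname{Im}(\zeta_1+\zeta_2)|$ is at most $\big||\zeta_1|-|\zeta_2|\big|$ if $\beta>0$, and at most $|\zeta_1|+|\zeta_2|$ otherwise. In both cases it is at most $1-\beta$. The first ring therefore forces $\frac{\sqrt3}4|\alpha|\le1-\beta$. For the second ring this yields

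$$|1-\zeta_1||1-\zeta_2|\le2\mu(1-\zeta_1\zeta_2)\le2\mu\big(|1-\zeta_1|+|1-\zeta_2|\big).$$

So one root has modulus at least $1-4\mu$, and the halving time remains of order $\kappa$.

For $\kappa=10^{10}$ the asymptotic halving time exceeds $3\cdot10^9$ with any constant rate, and $10^9$ with any constant momentum. Theorem 1 gives $1.2\cdot10^7$.

## 5 Conclusions

Whenever a synchronous linear RL algorithm converges with some constant learning rate, an explicit sequence of positive rates reaches the same solution with $\kappa$ replaced by $\kappa^s$, where $s<1$. For TD(0) on complete episodes or closed walks the exponent depends only on the discount factor. On this class it is optimal among deterministic methods based on the TD(0) direction. The results concern repeated updates on a fixed transition set. We have not treated updates from freshly sampled single transitions.

## Appendix

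Throughout, $q=1/s=2-2\theta/\pi\in(1,2]$. We use the compact convex sets

$$\Omega=\{z:\ |\operatorname{Im}z|\le\tan\theta\,\operatorname{Re}z,\ \ |z|^2\le\operatorname{Re}z\},\qquad\Omega_\kappa=\{z\in\Omega:\ \operatorname{Re}z\ge1/\kappa\}.$$

Condition (2) says that $-\lambda/H\in\Omega_\kappa$. Let $M$ be the restriction of $-A/H$ to $[A]$. Then

$$w^n-w^*=p_n(M)(w^0-w^*),\qquad p_n(z)=\prod_{j<n}(1-H\alpha_jz). \tag{6}$$

Two known inequalities for polynomials $p$ are used repeatedly.

* *Crouzeix and Palencia* [5]: for every complex square matrix $X$, we have $\|p(X)\|\le(1+\sqrt2)\max_{\|v\|=1}|p(v^*Xv)|$.
* *Markov:* on a segment of length $h$, we have $\max|p'|\le2h^{-1}(\deg p)^2\max|p|$.

**Lemma 1** *For all $u\ge0$,*

$$\prod_{k=1}^\infty\big|1-ue^{i\theta}k^{-q}\big|^2\le\frac1{1+(\pi/\sqrt3)^q\,u}.$$

**Proof:** Put $a=q/2=1-\theta/\pi$. We first exhibit a positive random variable $V$ such that for all $y\ge0$

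$$\log(1+y^a)=a\,E\log(1+yV),\qquad\log|1-y^ae^{i\theta}|=a\,E\log|1-yV|. \tag{7}$$

For $\theta=0$ take $V=1$. For $\theta>0$ these are known properties of the Lamperti distribution (see [7]), and we recall the argument. The function $1/(1+\zeta^a)$ is analytic and bounded on $\mathbb C\setminus(-\infty,0]$ and vanishes at infinity. Cauchy's formula on a keyhole contour gives

$$\frac1{1+\zeta^a}=\int_0^\infty\frac{f(v)\,dv}{1+\zeta v},\qquad f(v)=\frac{\sin\pi a}{\pi}\,\frac{v^{a-1}}{v^{2a}+2v^a\cos\pi a+1}>0.$$

Letting $\zeta\downarrow0$ shows that $f$ is a probability density. Let $V$ have this density. Subtract both sides from one, multiply by $a/\zeta$ and integrate from zero. This gives $\log(1+\zeta^a)=aE\log(1+\zeta V)$ for $\zeta>0$, and by analyticity on the slit plane. Now take real parts at $\zeta=-y+i\eta$ and let $\eta\downarrow0$. Monotone convergence and $e^{i\pi a}=-e^{-i\theta}$ give the second identity in (7).

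Apply this identity with $y=u^{1/a}/k^2$ and sum over $k$. The positive part of $\log|1-yV|$ is at most $\log(1+yV)$. By (7) the latter has expectation $a^{-1}\log(1+uk^{-q})$, which is summable because $q>1$. So sum and expectation may be exchanged. Euler's product for the sine yields

$$\sum_{k\ge1}\log|1-ue^{i\theta}k^{-q}|=a\,E\log\Big|\frac{\sin Y}{Y}\Big|,\qquad Y=\pi\sqrt{u^{1/a}V}. \tag{8}$$

For $0<t<\pi$, pairing the terms $\pm j$ and using convexity gives

$$\sin^{-2}t=\sum_{j\in\mathbb Z}(t-j\pi)^{-2}\ge t^{-2}+\tfrac13 .$$

For $t\ge\pi$ we have $t^{-2}+\frac13<1$. Hence $(\sin t/t)^2\le(1+t^2/3)^{-1}$ for all $t>0$. By the first identity in (7), the right side of (8) is therefore at most

$$-\frac a2E\log\Big(1+\frac{\pi^2}3u^{1/a}V\Big)=-\frac12\log\Big(1+\Big(\frac{\pi^2}3\Big)^au\Big).\qquad\square$$

**Lemma 2** *Put $N=(1-s)\ell/2$, $\beta_k=(N/k)^q$ and $B_\ell(z)=\prod_{k=1}^\ell(1-\max\{1,\beta_k\}z)$. For all $z\in\Omega$,*

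$$|B_\ell(z)|^2\le\frac1{1+(\ell/4)^q\operatorname{Re}z}. \tag{9}$$

*In particular, $|B_\ell|\le\frac12$ on $\Omega_\kappa$ if $\ell\ge12\kappa^s$. Moreover, all initial partial products of $B_\ell$ in the order (3) have modulus at most one on $\Omega$.*

**Proof:** Let $x=\operatorname{Re}z\in[0,1]$ and $K=\lfloor N\rfloor$. We first show that the $\ell-K$ factors $1-z$ can stand in for the tail of the infinite product. We have

$$K+\sum_{k>K}\beta_k=\sum_{k\ge1}\min\{1,\beta_k\}\le\int_0^\infty\min\{1,(N/t)^q\}\,dt=\frac N{1-s}=\frac\ell2.$$

Hence $\sum_{k>K}\beta_k\le(\ell-K)/2$. On $\Omega$ we have $|1-z|^2\le1-x$. Bernoulli's inequality gives $(1-x)^\beta\le1-\beta x$ for $0<\beta\le1$. Thus

$$|1-z|^{\ell-K}\le\prod_{k>K}(1-x)^{\beta_k}\le\prod_{k>K}|1-\beta_kz|,$$

and so $|B_\ell(z)|\le\prod_{k\ge1}|1-\beta_kz|$.

For fixed $x$ every factor increases with $|\operatorname{Im}z|$. We may therefore replace $z$ by $xe^{i\theta}/\cos\theta$. Put $y=\pi/2-\theta=\pi(q-1)/2$, so that $\cos\theta\le y$ and $\pi N=y\ell/q$. Lemma 1 with $u=N^qx/\cos\theta$ gives

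$$|B_\ell(z)|^2\le\frac1{1+(c\ell)^qx},\qquad c=\frac{y^{1-s}}{\sqrt3\,q}.$$

If $y\ge1$, then $c\ge1/(2\sqrt3)>\frac14$. If $y<1$, then $q<1.64$ and

$$y^{1-s}\ge y^{q-1}=(y^y)^{2/\pi}\ge e^{-2/(\pi e)}>0.79,$$

so again $c>\frac14$. This proves (9). If $\ell\ge12\kappa^s$ and $x\ge1/\kappa$, then $(\ell/4)^qx\ge3$, which gives the bound $\frac12$.

Finally, for $\alpha>0$ we have $|1-\alpha z|\le1$ exactly when $\alpha|z|^2\le2x$. The rates in (3) are nondecreasing, so the moduli of the partial products first fall and then rise. They are bounded by $\max\{1,|B_\ell(z)|\}=1$. $\square$

The lower bounds use the next lemma, which is the classical Bernstein–Walsh argument (see [6]) for a lens-shaped region. For $0<v<1$ and real $y$ define

$$z_0(y)=\frac{-(iy)^q}{1-(iy)^q},\qquad z_v(y)=v^q+(1-v^q)z_0(y),\qquad d\omega_v=\frac{v\,dy}{\pi(v^2+y^2)}.$$

For $y\ne0$ we have

$$1/z_0(y)=1+|y|^{-q}e^{\pm i\theta}. \tag{10}$$

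Hence $|\arg z_0|\le\theta$ and $\operatorname{Re}(1/z_0)\ge1$, that is, $z_0\in\Omega$. By convexity $z_v\in\Omega$, and $\operatorname{Re}z_v\ge\max\{v^q,\operatorname{Re}z_0\}$.

**Lemma 3** *Every polynomial $p$ of degree at most $n$ with $p(0)=1$ satisfies*

$$\int\log|p(z_v(y))|\,d\omega_v\ge n\log\frac{1-v}{1+v}.$$

**Proof:** On $\operatorname{Re}\zeta\ge0$ the only pole of $Z(\zeta)=(v^q-\zeta^q)/(1-\zeta^q)$ is a simple pole at $1$, and $Z\to1$ at infinity. So

$$G(\zeta)=p(Z(\zeta))\Big(\frac{1-\zeta}{1+\zeta}\Big)^n$$

is bounded and analytic in the right half-plane, and continuous up to its boundary. Poisson's inequality gives $\log|G(v)|\le\int\log|G(iy)|\,d\omega_v$. The claim follows from $Z(v)=0$ and $Z(iy)=z_v(y)$. $\square$

**Proof of Theorem 1:** The eigenvalues of $M$ lie in $\Omega_\kappa$. By Lemma 2 the spectral radius of $B_\ell(M)$ is at most $\frac12$. With (6) and the spectral radius formula, this proves the first claim. The polynomial $p_n$ consists of $\lfloor n/\ell\rfloor$ blocks and an initial part of a block. So $|p_n|\le2^{-\lfloor n/\ell\rfloor}$ on $\Omega_\kappa$. For a strong type, the inequality of Crouzeix and Palencia gives the second claim. $\square$

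**Proof of Proposition 1:** The space $U=[\Phi^T]$ contains $b$ and $[A]$. The assumed inequality extends to complex vectors by separating real and imaginary parts. Let $v$ be a unit vector in the complex span of $U$, and put $t=\|\Phi v\|^2\in[\mu,L]$. Then $z=-v^*Av$ satisfies

$$|z-t|=\gamma|(\Phi v)^*\Phi'v|\le\tau t .$$

This disc lies in the sector $|\arg z|\le\arcsin\tau$, in the half-plane $\operatorname{Re}z\ge(1-\tau)\mu$, and in the disc with diameter $[0,(1+\tau)L]$. These are the three conditions (2). In particular $A$ is injective on $U$, so $[A]=U$ and (B) holds. Every nonzero eigenvalue of $A$ has the form $v^*Av$ with such a $v$, so (A) holds too.

Under the counting assumption, $\sum_i(\varphi(x_i')^Tv)^2\le c\sum_i(\varphi(x_i)^Tv)^2$ for all real $v$. Complete episodes and closed walks have $c=1$. $\square$

**Proof of Theorem 2:** Put $v=\kappa^{-s}$, $\varrho=(1-v)/(1+v)$, $d=2n+2$ and $D_t=\{z:|z-t|\le\gamma t\}$.

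*Step 1: each point $Hz_v(y)$ lies in some $D_t$ with $t\in[\mu,L]$.* The discs $D_t$ with $t\ge0$ fill the sector $|\arg z|\le\theta$. They satisfy $D_t+D_{t'}=D_{t+t'}$, and for $t>0$ inversion maps $D_t$ onto $D_{1/((1-\gamma^2)t)}$. Since $H\in D_L$, equation (10) puts $1/(Hz_0)$ in a disc of index at least $1/((1-\gamma^2)L)$. So $Hz_0$ lies in a disc of index at most $L$, which is also true for $y=0$. The same then holds for $Hz_v$, a convex combination of $H$ and $Hz_0$.

On the other hand, $Hz_v=(1-\gamma)\mu+(1-v^q)Hz_0$ and $(1-\gamma)\mu\in D_\mu$. So $Hz_v$ also lies in a disc of index at least $\mu$. The set of $t$ with $Hz_v\in D_t$ is an interval, and hence it meets $[\mu,L]$.

*Step 2: a finite instance.* On real polynomials of degree at most $d$ consider the form

$$Q(p)=\int|p(Hz_v(y))|^2\,d\omega_v .$$

It is positive definite. Lemma 3 and Jensen's inequality give $Q(p)\ge\varrho^{2d}$ if $p(0)=1$. By approximating finitely many moments, we can replace $\omega_v$ by a finitely supported probability measure whose form is at least $Q/2$.

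By Step 1 each resulting point is $t(1-\gamma\xi)$ with $t\in[\mu,L]$ and $|\xi|\le1$. The function $|p(t(1-\gamma\xi))|^2$ is subharmonic in $\xi$. Replacing each interior $\xi$ by its Poisson measure on the unit circle thus does not decrease the form. A second approximation gives finitely many $t_j\in[\mu,L]$, roots of unity $\xi_j\ne\pm1$ and weights $c_j>0$ of sum one, with

$$\sum_jc_j\,|p(t_j(1-\gamma\xi_j))|^2\ge Q(p)/4 .$$

Let $T$ be the disjoint union of the rings $(t_j,\xi_j)$. Choose a unit vector $w^*$ whose component for ring $j$ has norm $\sqrt{c_j}$. Take the rewards $r=-\Theta w^*$, so that $b=-Aw^*$. By (5) we have $\|p(-A)w^*\|^2\ge Q(p)/4$. It follows that

$$\mathcal K_j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$$

has dimension $j$ for $j\le d$. Also, every $w\in\mathcal K_d$ satisfies $w^*-w=p(-A)w^*$ for some $p$ of degree at most $d$ with $p(0)=1$. Hence $\|w-w^*\|\ge\varrho^d/2$ on $\mathcal K_d$.

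*Step 3: arbitrary methods.* We use the standard rotation argument [12]. Replacing $\varphi$ by $O\varphi$ with orthogonal $O$ turns $A,b,w^*,\mathcal K_j$ into $OAO^T,Ob,Ow^*,O\mathcal K_j$. This preserves all the properties above.

Let $u_1,\dots,u_n$ be the evaluation points and $u_{n+1}$ the output. Suppose that $u_1,\dots,u_k\in\mathcal K_{2k}$ for some $0\le k\le n$. The first $k$ answers then lie in $\mathcal K_{2k+1}$. Choose $O$ to fix $\mathcal K_{2k+1}$ pointwise and to satisfy $u_{k+1}\in O\mathcal K_{2k+2}$. This is possible because $\mathcal K_{2k+2}$ has one more dimension. On the rotated instance the first $k$ answers are unchanged, and so are $u_1,\dots,u_{k+1}$. By induction there is an instance with $\hat w\in\mathcal K_d$. $\square$

**Proof of Proposition 2:** By Lemma 2 we have $|p_n|\le1$ on $\Omega$, and $p_n\to0$ uniformly on $\Omega_\kappa$. The inequality of Crouzeix and Palencia gives convergence.

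For $n\ge3$, the last two completed blocks both have length greater than $n/8$. So (9) gives $|p_n(z)|\le(1+(n/32)^q\operatorname{Re}z)^{-1}$ on $\Omega$. Since $|z|\le\operatorname{Re}z/\cos\theta$, we obtain

$$|zp_n(z)|\le\frac{(32/n)^q}{\cos\theta}.$$

This also holds trivially for $n\le2$. Now apply the same inequality to $Aw^n+b=-HMp_n(M)(w^0-w^*)$.

For optimality, let $\gamma=\sin\theta$, fix $L$, and for large $n$ choose $\mu$ in Theorem 2 with $\kappa^s=4n+4$. Then $\varrho^{2n+2}\ge\frac13$. By Proposition 1,

$$\|A\hat w+b\|\ge\frac H\kappa\|\hat w-w^*\|\ge\frac H6(4n+4)^{-q}\|w^*\|.\qquad\square$$

**Proof of Theorem 3:** Assume (ii). For $j\ge0$ put $g_j=g(2^{jq})$ and $\ell_j=24\cdot2^j$. For $j\ge1$ the integral in (ii) over $[2^{(j-1)q},2^{jq}]$ is at least $q2^{j-1}g_j$. Hence $S=\sum_j\ell_jg_j$ is finite.

Give the $i$-th copy of the block of length $\ell_j$ the label $i/g_j$, for $i\ge1$. Run all copies in the order of their labels, breaking ties arbitrarily. The copies with label at most $n/S$ have total length at most $n$. So after $n$ updates, at least $\lfloor ng_j/S\rfloor$ copies of length $\ell_j$ are complete.

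Given $\kappa$, choose $j$ with $2^j\le\kappa^s<2^{j+1}$ and put $\kappa'=2^{(j+1)q}$. Then $g_j\ge g(\kappa)$ and $\ell_j=12(\kappa')^s$. Lemma 2 gives

$$|p_n|\le2^{-\lfloor ng(\kappa)/S\rfloor}\quad\text{on }\Omega_{\kappa'}.$$

Every eigenvalue of $M$ lies on a nondegenerate segment in $\Omega_{\kappa'}$. By Markov's inequality, the derivatives of $p_n$ of order less than $F$ obey the same bound there, up to a factor polynomial in $n$. The Jordan form of $M$ now gives (i) with $c=(\log2)/S$.

Assume (i). For $z\in\Omega\setminus\{0\}$, apply it with $b=0$ to a real normal $2\times2$ matrix with eigenvalues $-Hz$ and $-H\bar z$. This gives

$$\limsup_n\tfrac1n\log|p_n(z)|\le-c\,g(1/\operatorname{Re}z).$$

In particular the $p_n$ are pointwise bounded on $[\frac12,1]$. By Baire's theorem they are uniformly bounded on a subinterval. Lagrange interpolation at $n+1$ equidistant points of this subinterval gives $|p_n|\le C^n$ on $\Omega$, for some $C$ and all $n\ge1$. So the reverse Fatou lemma applies to $\frac1n\log|p_n(z_v(y))|$, and Lemma 3 yields

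$$c\int g\big(1/\operatorname{Re}z_v(y)\big)\,d\omega_v\le\log\frac{1+v}{1-v}.$$

For $0<y\le1$, equation (10) gives $\operatorname{Re}z_v\ge|z_0|\cos\theta\ge\frac12y^q\cos\theta$. Insert this bound, divide by $v$ and let $v\downarrow0$. By monotone convergence,

$$\int_0^1g\Big(\frac2{y^q\cos\theta}\Big)\frac{dy}{y^2}\le\frac{2\pi}c .$$

The substitution $\kappa=2/(y^q\cos\theta)$ gives (ii). $\square$

**Proof of Proposition 3:** Fix $z\in\Omega$ and put $\psi(t)=|1-\max\{1,(N/t)^q\}z|$, with $N$ as in Lemma 2. Since $|1-\alpha z|$ is convex in $\alpha$, the function $\psi$ is first nonincreasing and then nondecreasing.

Any run of consecutive positions within a block splits into at most $2J$ dyadic intervals. Each of these uses the indices $k=j,j+d,\dots,j+(\ell'-1)d$, where $d\ell'=\ell$ and $1\le j\le d$. By the shape of $\psi$, there is an index $i_0\le\ell'$ with

$$\prod_{i=1}^{\ell'-1}\psi(j+id)\le\prod_{i=1}^{\ell'-1}\max\{\psi(id),\psi((i+1)d)\}=\prod_{1\le i\le\ell',\ i\ne i_0}\psi(id).$$

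The last product is $|B_{\ell'}(z)/(1-\alpha z)|$ for one of the factors $1-\alpha z$ of $B_{\ell'}$, with $\alpha\ge1$. The root $1/\alpha$ lies in the convex set $\Omega$, so this quotient is at most $\max_\Omega|B_{\ell'}'|$. Every point of $\Omega$ lies on a segment in $\Omega$ of length at least $\frac12$. Markov's inequality and (9) therefore bound the quotient by $4\ell^2$. Also $\psi(j)\le\ell^2$.

Thus the product over any run within a block is at most $(4\ell^4)^{2J}$. A general run of $h$ updates consists of at most two such runs and at least $h/\ell-2$ complete blocks. By Lemma 2 and the inequality of Crouzeix and Palencia, its iteration matrix has norm at most

$$4(1+\sqrt2)(4\ell^4)^{4J}\,2^{-h/\ell}.$$

Apply this bound to the initial error and to each added error. Since $\sum_{h\ge0}2^{-h/\ell}\le2\ell$, the claim follows. $\square$
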